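\documentclass[11pt]{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\xb}{\mathbf x}
\newcommand{\yb}{\mathbf y}
\newcommand{\cO}{\mathcal O}
\newcommand{\cF}{\mathcal F}
\newcommand{\cE}{\mathcal E}
\newcommand{\cL}{\mathcal L}
\newcommand{\cM}{\mathcal M}
\newcommand{\cR}{\mathcal R}
\newcommand{\sM}{\mathsf M}
\newcommand{\sW}{\mathsf W}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\spr}{spr}
\DeclareMathOperator{\Cov}{Cov}

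\title{Data-Driven Matrix Recovery with Unknown Geometry via Alternating Tree and Spectral Refinement under Autoregressive Separable Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the recovery of a matrix whose entries are the values of an unknown continuous kernel at unobserved i.i.d.\ row and column positions in compact spaces. The dimensions are proportional, and the signal is scaled so that its singular values are comparable to the BBP threshold. The noise is Gaussian with separable covariance. Both covariance factors are autoregressive of known order, with unknown coefficients that may depend on the positions. We give a single polynomial-time algorithm that alternates between refining partition trees and computing singular vectors of tree-weighted matrices. Its asymptotic Frobenius risk is bounded by a constant defined through an operator-valued state evolution. We also prove a lower bound for polynomial estimators of degree $o(n)$ that know the kernel and the noise covariance. The two constants coincide for all but countably many noise levels. For white noise, the results describe when learned geometry passes the BBP barrier. If the kernel has zero row and column means and lies strictly below the threshold, such polynomials cannot improve on the zero estimator. If one singular value exceeds the threshold, the algorithm strictly improves on the risk of optimal shrinkage. If the supercritical singular functions separate the positions, the learned trees capture a positive fraction of every singular vector.
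\end{abstract}

\section{Introduction}

We consider the recovery of a $p\times n$ matrix $S$ from the observation
\begin{equation}\label{eq_model}
\widetilde S=S+Z,\qquad S_{ij}=\frac{f(x_i,y_j)}{\sqrt{pn}},\qquad p/n\to\beta\in(0,\infty).
\end{equation}
The continuous kernel $f$ is unknown, the i.i.d.\ positions $x_i$ and $y_j$ are unobserved, and the entries of $Z$ have variance of order $1/n$. The model includes low-rank matrices with bounded i.i.d.\ factors, block models, kernels between separated point clouds, and mixed H\"older matrices sampled from hidden trees. We first recall three approaches to the problem.

\subsection{Spiked Model and Optimal Shrinkage}
Let $f=\sum_kd_ku_k\otimes v_k$ be the singular value decomposition of the kernel. Suppose that the rank is finite and that the noise is white with variance $\sigma^2/n$. The $k$-th component produces an outlying singular value exactly when $d_k$ exceeds the Baik--Ben Arous--P\'ech\'e (BBP) threshold $\gamma=\sigma\beta^{1/4}$ \cite{BBP}. Optimal shrinkage of singular values \cite{GD,Nad} has the limiting squared Frobenius loss
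\begin{equation}\label{eq_os}
R_{\mathcal{OS}}=\|f\|^2-\sum_{d_k>\gamma}d_k^2c_kc_k',\qquad
c_k=\frac{d_k^4-\gamma^4}{d_k^4+\beta\sigma^2d_k^2},\qquad
c_k'=\frac{d_k^4-\gamma^4}{d_k^4+\sigma^2d_k^2}.
\end{equation}
Su and Wu \cite{SuWu} gave a data-driven version for separable noise. Zhang and Mondelli \cite{ZM} found the optimal spectral estimator of one spike when the separable covariance is known.

\subsection{Matrix Recovery via Partition Trees}
Coifman and Gavish \cite{CG} organize the rows and the columns in two partition trees, each refined with the help of the other. Ankenman and Leeb \cite{AL} proved risk bounds for wavelet shrinkage on trees for which $S$ is mixed H\"older. Su \cite{Su} combined the two approaches: shrink the singular values, learn trees from the result, and then shrink wavelet coefficients. The risk bound in \cite{Su} rests on the inequalities of \cite{AL}, and does not account for the error made in learning the trees.

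\subsection{Message Passing and Low-Degree Polynomials}
When the law of the singular vectors is known, the risk of approximate message passing (AMP) is given by a recursion called state evolution \cite{BM,LKZ,MV}. Zhong, Su and Fan \cite{ZSF} estimate this law from the data, for white noise and finitely many components above the threshold. Linearizing AMP at its uninformative fixed point gives sharp spectral methods in several inhomogeneous models \cite{MKK,YSL,DHL}.

Evidence for the optimality of AMP comes from lower bounds for polynomial estimators \cite{SW,SoW}. In the rank-one spiked Wigner model, such bounds were proved by Montanari and Wein \cite{MW} for constant degree and by Li \cite{Li} for degree $o(n^{1/60})$, both for priors with nonzero mean. Fu, Jones, Sohn and Wein \cite{FJSW} treat all sub-Gaussian priors. They reach degree $o(n)$ when the fixed point is strictly stable, and $o(n^{1/5})$ otherwise.

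\subsection{Motivations}
The paper \cite{Su} ends by asking whether unknown geometry can be used to pass the BBP barrier. It suggests alternating between tree learning and singular value decompositions, and leaves open when such a scheme recovers sub-threshold components. Behind this lies a more basic question: how small a risk can an efficient method attain when the kernel, the geometry and the noise covariance are all unknown?

A spectral initialization followed by AMP does not answer these questions. State evolution may meet an unstable fixed point after part of the geometry has been learned, and may do so repeatedly. Leaving such a point requires a spectral method whose weights depend on the data through all earlier steps. Moreover, the right weights depend on the unknown kernel.

\subsection{Contributions}
We answer both questions for Gaussian separable noise with autoregressive factors of known order (Assumption~\ref{assum}), with polynomials of degree $o(n)$ as the benchmark for efficient methods.

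We define a nondecreasing function $R(\sigma)$ of the noise level. Our main result, Theorem~\ref{thm_upper}, shows that one alternating algorithm has asymptotic risk at most $R(\sigma+)$ for every continuous kernel. It needs no bound on the rank, no spectral gap and no informative initialization. Theorem~\ref{thm_lower} shows that polynomials of degree $o(n)$ have asymptotic risk at least $R(\sigma)$, even when they know the model. For white noise, Corollary~\ref{cor_white} gives conditions under which sub-threshold recovery is possible or impossible, and exhibits a second sharp transition whose location depends on the learned geometry.

The proof of the upper bound does not follow the iterates. It considers the largest self-consistent $\sigma$-field that the trees eventually resolve, and shows that this $\sigma$-field gives a fixed point of state evolution. If the fixed point were unstable, a tree-weighted matrix would have an approximate null vector carrying new information, which contradicts maximality.

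We use several known ideas. The limit space comes from Gaussian conditioning \cite{Bol,BM,BMN}, organized by programs as in \cite{Yang}. The weighted matrix is a Hessian of Thouless--Anderson--Palmer type, related to those in \cite{MKK,YSL,DHL}. Describing an eigenvector by an auxiliary iteration that knows the signal goes back to \cite{MoV}. Our diagonal correction plays the role of the cleaning step in robust AMP \cite{IS}. The lower bound uses Hermite expansions in the noise \cite{SW,SoW}, a comparison with a Gaussian channel as in \cite{Li}, and a vertex exploration in the spirit of \cite{FJSW}. It replaces an explicit dual certificate by an inductive inequality.

Section~\ref{sec_pre} gives the assumptions and defines $R$. Section~\ref{sec_alg} describes the algorithm, Section~\ref{sec_result} states the guarantees, and Section~\ref{sec_disc} discusses their limits.

\section{Preliminaries}\label{sec_pre}

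\subsection{Required Assumptions}
\begin{assumption}\label{assum}
The following objects are fixed as $n\to\infty$ and $p/n\to\beta\in(0,\infty)$.
\begin{itemize}
\item[(i)] (Geometry.) $X$ and $Y$ are compact metric spaces with probability measures $\mu$ and $\nu$. The positions $x_i\sim\mu$ and $y_j\sim\nu$, $i,j\in\mathbb Z$, are independent.
\item[(ii)] (Signal.) The kernel $f:X\times Y\to\R$ is continuous.
\item[(iii)] (Noise.) There are an integer $q\ge0$ and continuous maps $a=(a_0,\dots,a_q)$ on $X$ and $b=(b_0,\dots,b_q)$ on $Y$, with $a_0,b_0>0$. The $p\times p$ matrix $\Phi_X$ has entry $a_s(x_i)$ at $(i,i-s)$ for $0\le s\le\min(q,i-1)$, and zeros elsewhere. The $n\times n$ matrix $\Phi_Y$ is defined likewise from $b$. Their inverses are bounded in operator norm, uniformly in the dimensions and the positions. Finally,
\[
Z=\sigma\,\Phi_X^{-1}W\Phi_Y^{-\top},
\]
where $\sigma>0$ and $W$ has i.i.d.\ $\mathcal N(0,1/n)$ entries, independent of the positions.
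\end{itemize}
\end{assumption}

Given the positions, $Z$ has the law of $\sigma\mathcal A^{1/2}W\mathcal B^{1/2}$, with $\mathcal A=(\Phi_X^\top\Phi_X)^{-1}$ and $\mathcal B=(\Phi_Y^\top\Phi_Y)^{-1}$. The case $q=0$ is noise whose row and column variances depend on the geometry. Constant $a$ and $b$ give stable autoregressions along both axes. \emph{White noise} means $q=0$ and $a=b=1$.

\subsection{State Evolution}\label{sec_se}
A \emph{Gaussian channel with kernel} $k(\xi,\xi')=\ip{e(\xi)}{e(\xi')}$ reveals the Hilbert space vector $e(\xi)$ in standard white Gaussian noise. Up to sufficiency it depends only on $k$, and independent channels combine by adding their kernels.

Write $\xb_i=(x_{i-q},\dots,x_i)$ and $\yb_j=(y_{j-q},\dots,y_j)$. The whitened kernel is
\[
g(\xb_0,\yb_0)=\frac1{\sigma\sqrt\beta}\sum_{s,t=0}^qa_s(x_0)b_t(y_0)f(x_{-s},y_{-t}).
\]
Let $Q=(Q_X,Q_Y)$ be a pair of bounded positive semidefinite operators on $L^2(\mu^{\otimes(q+1)})$ and $L^2(\nu^{\otimes(q+1)})$, and set
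\begin{equation}\label{eq_kernels}
k_X^Q(\xb,\xb')=\ip{g(\xb,\cdot)}{Q_Yg(\xb',\cdot)},\qquad
k_Y^Q(\yb,\yb')=\beta\ip{g(\cdot,\yb)}{Q_Xg(\cdot,\yb')}.
\end{equation}
The \emph{row experiment} reveals, for every $i\in\mathbb Z$, the value $a(x_i)$ and the output of an independent channel with kernel $k_X^Q$ applied to $\xb_i$. Let $\pi$ be the posterior law of $(x_i)_{i\in\mathbb Z}$, and define the self-adjoint operator $\Psi(Q)_X$ by
\[
\ip{\varphi}{\Psi(Q)_X\varphi}=\E\big[\pi(\varphi(\xb_0))^2\big].
\]
Define $\Psi(Q)_Y$ in the same way from $b$ and $k_Y^Q$. Pairs are ordered componentwise, and $0\preceq\Psi(Q)\preceq I$. Since kernels add, $\Psi$ is monotone. By martingale convergence it is continuous along bounded increasing sequences.

\begin{definition}[Limiting risk]
For $\eps>0$, let $Q^\eps$ be the increasing limit of the iteration $Q\mapsto\Psi(Q)+\eps I$ started at zero. Put
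\[
Q(\sigma)=\lim_{\eps\downarrow0}Q^\eps,\qquad
R(\sigma)=\|f\|^2-\ip{f}{(Q_X(\sigma)\otimes Q_Y(\sigma))f}.
\]
The limits are strong limits, and $f$ is regarded as a function of $(\xb_0,\yb_0)$ through $(x_0,y_0)$.
\end{definition}

We have $Q^\eps=\Psi(Q^\eps)+\eps I$, and $Q^\eps$ lies below every $Q'\succeq0$ with $\Psi(Q')+\eps I\preceq Q'$. The pair $Q(\sigma)$ is nonincreasing in $\sigma$, so $R$ is nondecreasing. We write $Q(\sigma+)$ and $R(\sigma+)$ for the right limits. If $f$ has rank $r$, the iteration reduces to a recursion on two $r\times r$ matrices.

\subsection{Results on Gaussian Matrices}
The next bound combines the spectral inclusion theorem of Bandeira, Boedihardjo and van Handel with Lehner's formula for the edge of the free model.

\begin{theorem}[\cite{BBvH,Leh}]\label{thm_free}
Let $A=A_0+\sum_e\xi_eA_e$, with deterministic symmetric $d\times d$ matrices $A_0,A_e$ and independent standard Gaussians $\xi_e$. Let $s^2=\|\sum_eA_e^2\|$, and let $v^2$ be the norm of the covariance matrix of the entries of $A$. For every deterministic $K\succ0$, with probability at least $1-1/d$,
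\[
\lambda_{\max}(A)\le\lambda_{\max}\Big(A_0+K^{-1}+\sum_eA_eKA_e\Big)+C(vs)^{1/2}(\log d)^{3/4},
\]
where $C$ is universal.
\end{theorem}

\section{Proposed Algorithm}\label{sec_alg}

Vectors in $\R^{p+n}$ have a row part and a column part, and $\|z\|_n^2=n^{-1}\sum_vz_v^2$. The \emph{dilation} of a $p\times n$ matrix $M$ is $\big(\begin{smallmatrix}0&M\\M^\top&0\end{smallmatrix}\big)$. The two \emph{shifts} move each part of a vector one place up or down, padding with zero.

The algorithm grows a row tree and a column tree, one level per round. Their nodes are called \emph{folders}. Level zero consists of the set of all rows and the set of all columns. Let $\cF_t$ be the space of vectors that are constant on the folders of level $t$, and let $\Pi_t$ be the orthogonal projection onto it.

A \emph{tree weight of size $r$} in round $t$ is a symmetric matrix with $r\times r$ blocks indexed by the $p+n$ indices, subject to the following rules. Blocks between a row and a column vanish, and so do blocks at distance more than $t$ from the diagonal. For $0\le s\le t$, the block $(v,v+s)$ depends only on $s$ and on the folder of level $t-1$ containing $v$. All entries lie in $t^{-1}\mathbb Z\cap[-t,t]$.

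\medskip
\noindent\textbf{Algorithm 1 (alternating tree and spectral refinement).}

\noindent\textbf{Input:} $\widetilde S$ and $q$.
\begin{itemize}
\item[(i)] \emph{Hold out.} Put each entry in a set $\mathcal H$ independently with probability $h=n^{-1/4}$. Obtain $S^\circ$ from $\widetilde S$ by setting to zero all entries within $\ell^\infty$ distance $\log^2n$ of $\mathcal H$.
\item[(ii)] \emph{Whiten.} Regress row $i$ of $S^\circ$ on the preceding $\min(q,i-1)$ rows, and scale the residual to unit Euclidean length. Store the coefficients of this linear combination of rows in row $i$ of $\widehat\Phi_X$. Construct $\widehat\Phi_Y$ from the columns. Scale $\widehat\Phi_XS^\circ\widehat\Phi_Y^\top$ to squared Frobenius norm $p$, and let $\widehat\sM$ be its dilation.
\item[(iii)] For $t=1,\dots,t_n$:
\begin{itemize}
\item[(a)] \emph{Folder features.} Collect $\widehat\sM1_I$ and the two shifts of $1_I$ for each folder $I$ of level $t-1$. Collect also the $q+1$ diagonals of $\widehat\Phi_X$ and of $\widehat\Phi_Y$, each indexed by the rows of that matrix.
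\item[(b)] \emph{Spectral features.} For all integers $1\le r,\kappa,m\le t$ and each tree weight $P'$ of size $r$, put $H=P'+\Lambda-\widehat\sM\otimes I_r$. Here the diagonal matrix $\Lambda$ minimizes, up to additive error one,
\[
\tr(\kappa^{-1}I-H)_+\quad\text{subject to}\quad0\preceq\Lambda\preceq\kappa I,\quad\tr\Lambda\le n/m.
\]
Take the right singular vectors of $((I-\Pi_{t-1})\otimes I_r)H$ for the $t+r\dim\cF_{t-1}$ smallest singular values. Collect the $r$ components of each.
\item[(c)] \emph{Split.} Let $e_1,\dots,e_d$ be a $\|\cdot\|_n$-orthonormal basis of the span of the features, and put $e(v)=(e_1(v),\dots,e_d(v))$. Call $v$ \emph{exceptional} if $|e(v)|^2>td$. In each folder, put the exceptional indices in one child. Split the others according to the cube of side $1/(t\sqrt d)$, in a fixed grid, that contains $e(v)$.
\end{itemize}
\end{itemize}
\noindent\textbf{Output:} $\widehat S=\Pi_X(h^{-1}1_{\mathcal H}\circ\widetilde S)\Pi_Y$, where $\circ$ is the entrywise product and $\Pi_X,\Pi_Y$ average over the final row and column folders.
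\medskip

The numbers of folders and of subproblems up to round $t$ are bounded by a computable increasing function $N_t$ of $t$ and $q$ alone. We let $t_n$ be the largest $t$ with $N_t\le\log n$, or zero if there is none. Then $t_n\to\infty$. Each subproblem consists of a semidefinite program and a singular value decomposition, so the running time is polynomial in $n$. The output is the projection of the rescaled held-out data onto the tensor Haar system of the learned trees.

\section{Theoretical Guarantees}\label{sec_result}
The proofs are given in Appendix~\ref{sec_proofs}.

\begin{theorem}\label{thm_upper}
Suppose Assumption~\ref{assum} holds. Then Algorithm 1 satisfies the following.
\begin{itemize}
\item[(i)] \textbf{Risk.} $\displaystyle\limsup_{n\to\infty}\E\|\widehat S-S\|_F^2\le R(\sigma+)$.
\item[(ii)] \textbf{Learned geometry.} For every continuous $\varphi:X\to\R$,
\[
p^{-1}\big\|\Pi_X(\varphi(x_i))_{i\le p}\big\|_2^2\ge\ip{\varphi}{Q_X(\sigma+)\varphi}-o_{\mathbb P}(1),
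\]
and likewise for the columns. The projections $\Pi_X$ and $\Pi_Y$ have rank at most $\log n$ for large $n$.
\end{itemize}
\end{theorem}

An \emph{estimator of degree $D$} is a matrix of polynomials of degree at most $D$ in the entries of $\widetilde S$. Its coefficients may depend arbitrarily on $f,\mu,\nu,a,b,\sigma$ and on the realized $\Phi_X,\Phi_Y$.

\begin{theorem}\label{thm_lower}
Suppose Assumption~\ref{assum} holds. For every $\eta>0$ there is $\delta>0$ such that, for all large $n$, every estimator $U$ of degree $\delta n$ satisfies
\[
\E\|U-S\|_F^2\ge R(\sigma)-\eta .
\]
\end{theorem}

Since $R$ is monotone, $R(\sigma+)=R(\sigma)$ outside a countable set of noise levels. We next compare the result with the BBP picture.

\begin{corollary}\label{cor_white}
Suppose Assumption~\ref{assum} holds with white noise, and let $\gamma=\sigma\beta^{1/4}$.
\begin{itemize}
\item[(i)] \textbf{No start without an outlier.} If $\int f(x,\cdot)\,d\mu=0$, $\int f(\cdot,y)\,d\nu=0$ and $d_1<\gamma$, then $R(\sigma)=\|f\|^2$.
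\item[(ii)] \textbf{Improvement over optimal shrinkage.} If $d_1>\gamma$, then $R(\sigma+)<R_{\mathcal{OS}}$, with $R_{\mathcal{OS}}$ defined by \eqref{eq_os}.
\item[(iii)] \textbf{Sub-threshold recovery.} If the functions $u_k$ with $d_k>\gamma$ separate the points of $X$, then $Q_X(\sigma+)$ is injective. Hence the row tree captures a positive fraction of every $u_k$ with $d_k>0$. The same holds for the columns.
\item[(iv)] \textbf{A second transition.} Let $Q^0$ be the pair $Q(\sigma)$ of a kernel $f_0$, and let $w,w'$ be continuous functions of unit $L^2$ norm on $X,Y$. Attach independent uniform signs $\varsigma,\varsigma'$ to the positions, and let
\[
f=f_0(x,y)+d\,\varsigma w(x)\,\varsigma'w'(y),\qquad
\chi=\ip{w^2}{Q_X^0w^2}\ip{w'^2}{Q_Y^0w'^2}\ge1 .
\]
Then $\ip{\varsigma w}{Q_X(\sigma)\varsigma w}$ is zero for $0\le d<\gamma\chi^{-1/4}$ and positive for $d>\gamma\chi^{-1/4}$.
\end{itemize}
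\end{corollary}

\begin{remark}
(a) By part (i), smoothness of a centered kernel below the threshold does not help polynomials of degree $o(n)$. This is evidence against learning trees from the raw matrix in that regime.

(b) In part (iv), $\chi>1$ as soon as the geometry learned from $f_0$ predicts $w^2$ or $w'^2$ better than a constant does. For $\gamma\chi^{-1/4}<d<\gamma$, the new component is below the BBP threshold and is orthogonal to every function of the old positions. It is reached by a spectral step taken after the trees have been refined.
\end{remark}

\begin{corollary}\label{cor_minimax}
Under Assumption~\ref{assum}, let $f$ range over a compact subset $\mathcal K$ of $C(X\times Y)$, and put $\overline R(\sigma)=\sup_{f\in\mathcal K}R(\sigma)$. The asymptotic maximal risk of Algorithm 1 over $\mathcal K$ is at most $\overline R(\sigma+)$. That of any sequence of estimators of degree $o(n)$ is at least $\overline R(\sigma)$.
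\end{corollary}

By the Arzel\`a--Ascoli theorem, this applies to kernels on the boundaries of two balanced trees with bounded supremum, H\"older and mixed H\"older norms.

\section{Discussion and Future Directions}\label{sec_disc}
Under Assumption~\ref{assum}, and outside countably many noise levels, alternating tree and spectral refinement is asymptotically at least as accurate as every polynomial of sublinear degree that knows the model. Three limitations should be kept in mind.

First, Theorem~\ref{thm_lower} concerns polynomials. It is evidence, and not a proof, that no polynomial-time method does better; the general low-degree conjecture has counterexamples \cite{Mao}. Second, Algorithm 1 is not practical as written. The bounds $N_t$ grow very quickly, and we prove no rate of convergence. It would be useful to replace the enumeration of weights by estimated posterior covariances. Third, the noise is Gaussian, and its covariance factors have banded inverses. We do not cover heavy tails or covariances with random eigenvectors, both of which appear in the simulations of \cite{Su}.

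\appendix
\section{Proofs of the Main Results}\label{sec_proofs}
Constants $c,C>0$ do not depend on $n$. ``With high probability'' means with probability tending to one, and $\spr$ denotes the spectral radius.

\subsection{Properties of State Evolution}

\begin{lemma}\label{lem_weak}
Let $\pi$ be a probability measure, $\varphi\in L^2(\pi)$ and $\bar\varphi=\varphi-\pi(\varphi)$. Apply a channel with kernel $sk$, where $|k|\le B$ and $0\le s\le1$. The posterior mean of $\varphi$ has variance
\[
s\iint\bar\varphi(\xi)\bar\varphi(\xi')k(\xi,\xi')\,d\pi\,d\pi+O_B(s^{3/2})\,\pi(\bar\varphi^2).
\]
\end{lemma}
\begin{proof}
Let $\cE_\xi$ be the likelihood ratio against pure noise. Under pure noise it is lognormal, and the variance equals $\E[\pi(\bar\varphi\cE)^2/\pi(\cE)]$. Without the denominator, the expectation is $\iint\bar\varphi\bar\varphi\,e^{sk}\,d\pi\,d\pi$. We have $\|\pi(\bar\varphi\cE)\|_4=\|\pi(\bar\varphi(\cE-1))\|_4=O(\sqrt s)\pi(\bar\varphi^2)^{1/2}$ and $\|1/\pi(\cE)-1\|_2=O(\sqrt s)$. H\"older's inequality completes the proof.
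\end{proof}

\begin{lemma}\label{lem_mix}
In the row experiment, allow $Q$ to depend on the site, with uniformly bounded norm. For $m\ge q$, conditioning the posterior on $(x_i)_{|i|>m}$ changes the law of $\xb_0$ by a density $1+O(e^{-cm})$. The constants do not depend on the observations. The same holds for the columns.
\end{lemma}
\begin{proof}
Given the values $a(x_i)$, the positions are independent, and $g(\xb_i,\cdot)$ is a sum of functions of single positions. The part of the log-likelihood that is linear in the observations is therefore a sum of single-site terms. The remaining part, $-\frac12\sum_ik_X^Q(\xb_i,\xb_i)$, is a bounded interaction of range $q$. Group the sites in runs of length $q+1$. We obtain a nearest-neighbour chain with arbitrary one-site measures and with transfer kernels between $e^{-C}$ and $e^C$. Each such kernel contracts Hilbert's projective metric by a fixed factor \cite{Bir}. Thus any two boundary conditions give laws of $\xb_0$ whose density ratio is $1+O(e^{-cm})$. Now average over one of them.
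\end{proof}

In particular, $\pi(\bar\varphi(\xb_0)\mid\xb_i)$ has $L^2(\pi)$ norm at most $Ce^{-c|i|}\pi(\varphi(\xb_0)^2)^{1/2}$. Moreover, the posterior law of $(\xb_0,\xb_i)$ is within $Ce^{-c|i|}$ of the product of its marginals in total variation. We may therefore define a bounded, order-preserving linear map $L_Q$ on pairs of bounded self-adjoint operators by
\begin{equation}\label{eq_L}
\ip\varphi{L_Q(E)_X\varphi}=\sum_{i\in\mathbb Z}\E\ip{\psi_i}{E_Y\psi_i},\qquad\psi_i=\Cov_\pi\big(\varphi(\xb_0),g(\xb_i,\cdot)\big).
\end{equation}
The column component is defined symmetrically, with a factor $\beta$.

\begin{lemma}\label{lem_stable}
(i) For $Q,E\succeq0$, we have $\Psi(Q+sE)=\Psi(Q)+sL_Q(E)+o(s)$ in operator norm as $s\downarrow0$.

(ii) Let $\Psi(Q)=Q$, $\sigma'\ge\sigma$ and $\lambda=\sigma^2/\sigma'^2$. If $\lambda\spr(L_Q)<1$, then $Q(\sigma')\preceq Q$.
\end{lemma}
\begin{proof}
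(i) First add the new channels at the sites $|i|\le m$. By Lemma~\ref{lem_weak}, applied to the current posterior, this contributes $s$ times the terms $|i|\le m$ of \eqref{eq_L}, with error $O_m(s^{3/2})\|\varphi\|^2$. Add the other channels one at a time. For site $i$ we may replace $\bar\varphi$ by its conditional expectation given $\xb_i$. The contribution is then at most $Cse^{-2c|i|}\|\varphi\|^2$. Sum these bounds, let $s\to0$, and then let $m\to\infty$.

(ii) At noise level $\sigma'$ the state evolution map is $\Psi(\lambda\,\cdot)$. Put $E=\sum_{k\ge0}(\lambda L_Q)^k(I)$, so that $\lambda L_Q(E)=E-I$. For small $s>0$,
\[
\Psi(\lambda(Q+sE))\preceq\Psi(Q+s\lambda E)\preceq Q+sE-\tfrac s2I .
\]
Hence $Q(\sigma')\preceq Q+sE$. Let $s\to0$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm_upper}}

\noindent\textbf{Step 1: Whitening.}
Let $\sW$ and $\sM$ be the dilations of $W$ and of $W+(g(\xb_i,\yb_j)/n)_{ij}$. We claim that
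\begin{equation}\label{eq_white}
\|\widehat\sM-\sM\|\to0\quad\text{in probability},
\end{equation}
and that $\widehat\Phi_X,\widehat\Phi_Y$ equal scalar multiples of $\Phi_X,\Phi_Y$ up to uniformly vanishing entrywise errors. The scalars are bounded above and below.

With high probability, at most $n^{7/8}$ entries are deleted in each row and column. Given the positions, the covariance of $Z$ is at most $(C/n)I$. By comparison with independent entries and the noncommutative Khintchine inequality, the deleted noise has vanishing operator norm. The deleted signal has vanishing Frobenius norm. The Hanson--Wright inequality now gives $(S^\circ S^{\circ\top})_{ii'}=\sigma^2\mathcal A_{ii'}\tr(\mathcal B)/n+o_{\mathbb P}(1)$, uniformly in $i,i'$.

The matrix $\Phi_X$ is banded and lower triangular, and $\Phi_X\mathcal A\Phi_X^\top=I$. The regressions computed from the Gram matrix $\mathcal A$ therefore return the rows of $\Phi_X$. They are uniformly well conditioned, which proves the claim for $\widehat\Phi_X$. The columns are treated in the same way. Finally, $\sigma^{-1}\Phi_XS\Phi_Y^\top$ differs from $(g(\xb_i,\yb_j)/n)$ by $o(1)$ in Frobenius norm, and $\|W\|_F^2/p\to1$. This gives \eqref{eq_white}.

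\medskip\noindent\textbf{Step 2: The limit space.}
Let $\Omega_X=(X\times\R^{\mathbb N})^{\mathbb Z}$, where site $i$ carries $x_i$ and independent standard Gaussians. Define $\Omega_Y$ likewise. Let $\Omega$ be their disjoint union, with masses $\beta$ and $1$, and let $T$ be the shift on both. By separability, there is a linear map $G$ on $L^2(\Omega)$ with the following property. If $z$ is supported on one side, then $Gz$ is a linear functional of the Gaussians at site $0$ of the other side, with variance $\|z\|^2$. Let $g$ also denote the self-adjoint integral operator between the two sides with kernel $g(\xb_0,\yb_0)$. Put
\[
\cM=G+G^*+g .
\]

A \emph{program} is a finite expression that starts from continuous functions of $\xb_0$ or of $\yb_0$, and uses coordinatewise Lipschitz maps of variables on one side, shifts, and multiplication by $\sW$. It produces a vector $\zeta^{(n)}$. Replacing $\sW$ by $G+G^*$ gives its \emph{value} $\zeta\in L^2(\Omega)$. For $\omega\in\Omega_X\times\Omega_Y$ and $z\in L^2(\Omega)$, let $[z]\in\R^{p+n}$ have coordinates $z(T^i\omega_X)$, $1\le i\le p$, and $z(T^j\omega_Y)$, $1\le j\le n$. The ergodic theorem gives $\ip{[z]}{[z']}_n\to\ip z{z'}$ in probability.

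\begin{lemma}\label{lem_couple}
Given finitely many programs, the data can be coupled with a sample $\omega$ having the same positions, so that $\|\zeta^{(n)}-[\zeta]\|_n\to0$ in probability for each program. Moreover, $W-W'$ has bounded rank, where $W'$ has the law of $W$ and is independent of $\omega$.
\end{lemma}
\begin{proof}
Apply Gram--Schmidt to the values that are successively multiplied by $G+G^*$, discarding zeros. This gives orthonormal $e_1,\dots,e_m$, each supported on one side. By induction, $e_k$ is a function of the positions and of the shifts of $Ge_1,\dots,Ge_{k-1}$, and
\begin{equation}\label{eq_onsager}
G^*e_k\in\operatorname{span}(e_1,\dots,e_{k-1}).
\end{equation}
Indeed, if $z$ is orthogonal to this span, then $Gz$ is centered and independent of $e_k$. Conversely, \eqref{eq_onsager} for the indices up to $k$ gives the first property for $e_{k+1}$.

Sample the Gaussians at sites outside the matrix independently. Suppose that $[Ge_l]$ has been constructed for $l<k$, so that $[e_k]$ is determined. Orthonormalize $[e_1],\dots,[e_k]$ to $\tilde e_1,\dots,\tilde e_k$, which changes them by $o_{\mathbb P}(1)$. Given the past, the compression of $\sW$ to the orthogonal complement of $\tilde e_1,\dots,\tilde e_{k-1}$ has the law of the compression of an independent copy. Hence
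\[
\sW\tilde e_k=\sum_{l<k}\ip{\sW\tilde e_l}{\tilde e_k}_n\,\tilde e_l+\xi_k+o_{\mathbb P}(1),
\]
where $\xi_k$ is a fresh standard Gaussian vector on the opposite side. Set $[Ge_k]=\xi_k$. By induction and \eqref{eq_onsager}, the coefficients converge to $\ip{(G+G^*)e_l}{e_k}=\ip{e_l}{G^*e_k}$. Thus $\sW[e_k]=[(G+G^*)e_k]+o_{\mathbb P}(1)$. All operations in a program are Lipschitz with high probability, so the first assertion follows.

Sample the unused Gaussian coordinates of $\omega$ independently. To obtain $W'$, keep the final compression of $W$ and resample the complementary part.
\end{proof}

Let $\cL$ be the closed span of the values of programs. A closed subspace that contains the constants on each side and is stable under Lipschitz maps is the $L^2$ space of a $\sigma$-field. So $\cL$ is such a space. It is invariant under shifts and $g$, and by \eqref{eq_onsager} under $G^*$ and $G$. Since $g$ is a uniform limit of continuous kernels of finite rank, Lemma~\ref{lem_couple} also gives $\sM\zeta^{(n)}=[\cM\zeta]+o_{\mathbb P}(1)$, provided that $\sW\zeta$ is among the coupled programs.

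\medskip\noindent\textbf{Step 3: The $\sigma$-field learned by the trees.}
Call $z\in\cL$ \emph{learnable} if, for each $\eta>0$, there are a program $\zeta$ (one on each side) and a level $t$ such that $\|\zeta-z\|\le\eta$ and $\zeta^{(n)}$ is within $\eta$ of $\cF_t$ with high probability.

It suffices to check this with $\cF_t$ replaced by the span of the features of round $t$, for arbitrarily large $t$. Indeed, a unit vector of that span varies by at most $1/t$ on each nonexceptional child. There are at most $n/t$ exceptional indices, and $\zeta^{(n)}$ has small norm on all sets of that size because $\zeta\in L^2$.

The learnable functions form a closed subspace that is stable under Lipschitz maps and contains the constants on each side. By Step 1 and the folder features, this subspace is invariant under shifts and $\cM$, and contains $a(x_0)$ and $b(y_0)$.

For a shift-invariant $\sigma$-field $\cO=(\cO_X,\cO_Y)$, let $\cR(\cO)$ be generated by all shifts of
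\[
a(x_0),\qquad b(y_0),\qquad(G+g)z\quad(z\in L^2(\cO)).
\]
All $\sigma$-fields are completed. Call $\cO$ \emph{admissible} if $\cO\subset\cR(\cO)$ and every element of $L^2(\cO)$ is learnable. For admissible $\cO$, Gaussian orthogonality gives
\begin{equation}\label{eq_fresh}
z\perp L^2(\cO)\quad\Longrightarrow\quad(T^iGz)_{i\in\mathbb Z}\ \text{is i.i.d.\ and independent of $\cO$ and the positions jointly}.
\end{equation}
Consequently $G^*$ preserves $L^2(\cO)$. So $(G+g)z=\cM z-G^*z$ is learnable for $z\in L^2(\cO)$, and $\cR(\cO)$ is admissible.

The trivial $\sigma$-field is admissible. Since $\cR$ is monotone, so is the join of all admissible $\sigma$-fields. From now on $\cO$ denotes this join. By maximality, $\cO=\cR(\cO)$.

Let $\Pi$ be the conditional expectation given $\cO$. Define $Q$ by $\ip\varphi{Q_X\varphi}=\E[(\Pi\varphi(\xb_0))^2]$, and likewise for the columns. The observations $T^i(G+g)z$, $z\in L^2(\cO)$, form independent Gaussian channels with the kernels \eqref{eq_kernels}. Hence $\cO$ is the $\sigma$-field of the experiments defining $\Psi(Q)$, and
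\[
\Psi(Q)=Q.
\]
Steps 4 and 5 prove that $\spr(L_Q)\le1$. Suppose, to the contrary, that $\rho:=\spr(L_Q)>1$.

\medskip\noindent\textbf{Step 4: Instability produces a null vector.}
A \emph{weight} $K=(K_X,K_Y)$ is a pair of random symmetric operators on $\ell^2(\mathbb Z;\R^r)$, with $\cO$-measurable blocks satisfying $K_{i,i+s}=K_{0s}\circ T^i$. We require $K$ to be a limit, in the essential supremum of the operator norm, of bounded banded operators of this form. Continuous functions of weights are weights. A weight acts on $\cL^r$ by $Kz=\sum_iK_{0i}T^iz$. This action preserves products, adjoints and positivity, and commutes with $\Pi$. The operators $G$, $g$ and $\Pi$ act componentwise.

Identify a pair of symmetric $r\times r$ matrices with a constant block-diagonal weight. Define
\[
\overline K=\big(\E(K_Y)_{00},\ \beta\,\E(K_X)_{00}\big),\qquad N_K(E)=\overline{KEK}
\]
for such pairs $E$. Let $\theta(K)$ be the largest eigenvalue of the compact self-adjoint operator
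\[
B_K(g)=K^{1/2}(I-\Pi)\,g\,(I-\Pi)K^{1/2}.
\]

\begin{lemma}\label{lem_weight}
There is a weight $K\succeq cI$ such that $K^{-1}$ is banded, $\theta(K)=1$ and $\spr(N_K)<1$.
\end{lemma}
\begin{proof}
Approximate $g$ uniformly by $g'(\xb,\yb)=u(\xb)^\top v(\yb)$, with continuous $\R^r$-valued $u,v$. Replace $g$ by $g'$ in the definition of $\psi_i$ in \eqref{eq_L}, keeping the posteriors unchanged. This gives a map $L'$ of finite rank with $\|L'-L_Q\|\le C\|g-g'\|_\infty$. Thus $L_Q$ is compact. The spectral radius is continuous at compact operators, so $\rho':=\spr(L')$ tends to $\rho$ as $g'\to g$.

Take the posterior covariances
\[
(K_X)_{ii'}=\Cov(u(\xb_i),u(\xb_{i'})\mid\cO),\qquad(K_Y)_{jj'}=\Cov(v(\yb_j),v(\yb_{j'})\mid\cO).
\]
They form a positive semidefinite weight by Lemma~\ref{lem_mix}. The map $L'$ depends on $E$ only through the matrices $(\ip{v_k}{E_Yv_l})_{kl}$ and $(\ip{u_k}{E_Xu_l})_{kl}$. By \eqref{eq_L}, it acts on this pair, in this order, as $N_K$. Hence $\spr(N_K)=\rho'$.

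The map $N_K$ preserves the positive semidefinite cone, so $N_K(\Gamma)=\rho'\Gamma$ for some $\Gamma\ne0$. Let $m_\Gamma=(\Gamma_Xu(\xb_0),\Gamma_Yv(\yb_0))$. The definition of $K$ gives $g'K(I-\Pi)m_\Gamma=m_{N_K(\Gamma)}=\rho'm_\Gamma$. Also $m_\Gamma\ne0$, since $m_\Gamma=0$ would imply $\Gamma K=0$ and $N_K(\Gamma)=0$. Therefore $\rho'$ is an eigenvalue of $B_K(g')$.

Put $\Delta=g-g'$. The squared Hilbert--Schmidt norm of one off-diagonal block of $K^{1/2}\Delta K^{1/2}$ is
\[
\beta\sum_{i,j}\E\Big[\Delta(\xb_i,\yb_0)\Delta(\xb_0,\yb_j)\tr\big((K_X)_{0i}(K_Y)_{0j}\big)\Big].
\]
The trace is the integral of $g'(\xb_i,\yb_0)g'(\xb_0,\yb_j)$ against a product of two signed measures. The first is the posterior law of $(\xb_0,\xb_i)$ minus the product of its marginals, and the second is its column analogue. By Lemma~\ref{lem_mix}, the trace is $O(e^{-c(|i|+|j|)})\|g'\|_\infty^2$. Hence $\theta(K)\ge\rho'-C\|\Delta\|_\infty$, with $C$ independent of $r$.

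Since $\rho^2>\rho$, a sufficiently good approximation gives $\theta(K)^2>\spr(N_K)$. This inequality persists under small perturbations of $K$. Add a small multiple of $I$ to $K$, and then approximate $K^{-1}$ by a banded weight. Finally, divide $K$ by $\theta(K)$, which divides $N_K$ by $\theta(K)^2$.
\end{proof}

Fix this $K$, and let $P=K^{-1}+\overline K$, a banded weight. As $\theta(K)=1$, there is $z_0\ne0$ with $z_0=K(I-\Pi)gz_0$ and $\Pi z_0=0$. Put $z_{k+1}=KGz_k$. By \eqref{eq_fresh}, each $z_k$ with $k\ge1$ has conditional mean zero given the positions and $\cO$. In particular $gz_k=0$ and $z_k\perp z_0$.

Again by \eqref{eq_fresh}, the pair of covariance matrices of $Gz_{k+1}$ is the image under $N_K$ of that of $Gz_k$. Since $\spr(N_K)<1$, the series $z=\sum_{k\ge0}z_k$ converges in $\cL^r$. It satisfies
\begin{equation}\label{eq_z}
z\ne0,\qquad\Pi z=0,\qquad K^{-1}z=Gz+(I-\Pi)gz .
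\end{equation}
If $\Pi z'=0$, then \eqref{eq_fresh} and \eqref{eq_z} give $\ip z{Gz'}=\ip{KGz}{Gz'}=\ip{\overline Kz}{z'}$. Thus $(I-\Pi)G^*z=\overline Kz$, and so $(I-\Pi)\cM z=Pz$. We conclude that
\begin{equation}\label{eq_null}
(P-\cM)z\in L^2(\cO)^r.
\end{equation}

\medskip\noindent\textbf{Step 5: The null vector is learnable.}
Let $E=\sum_{k\ge0}N_K^k(I)$ and $K_s=(K^{-1}-sE)^{-1}$. Then
\[
K_s^{-1}+\overline{K_s}=P-sE+sN_K(E)+O(s^2)\preceq P-\tfrac s2I
\]
for a small $s>0$, which we now fix.

Given $\eta>0$, choose a program within $\eta$ of each component of $z$. Choose also programs that witness, to accuracy $\eta$, that the entries of $P$ and the components of $(P-\cM)z$ are learnable. Couple all of them, and their products with $\sW$, by Lemma~\ref{lem_couple}. For a weight $J$, let $[J]$ be the compression of $J(\omega)$ to the indices of the matrix.

Apply Theorem~\ref{thm_free}, conditionally on $\omega$, to $\sW'\otimes I_r-[P]$, where $\sW'$ is the dilation of $W'$. Use the positive matrix $[K_s^{-1}]^{-1}$, which is at most $[K_s]$. The sum $\sum_eA_e[K_s]A_e$ is block diagonal. Its block at an index is $n^{-1}$ times the sum of the diagonal blocks of $[K_s]$ on the opposite side, so it converges to $\overline{K_s}$. The parameter $v$ is $O(n^{-1/2})$. Hence, with high probability,
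\[
[P]-\sW'\otimes I_r\succeq(s/2-o(1))I.
\]
The matrix $W-W'$ has bounded rank. The signal is the sum of a matrix of bounded rank and a matrix of arbitrarily small norm. With \eqref{eq_white}, we obtain
\begin{equation}\label{eq_gap}
[P]-\widehat\sM\otimes I_r\succeq\tfrac s4I\quad\text{on a subspace of codimension at most }C_\eta .
\end{equation}

For every large fixed $t$, with high probability there is a tree weight $P'$ with the bandwidth of $P$, with entries bounded independently of $\eta$, and with $n^{-1}\|P'-[P]\|_F^2\le C\eta^2$. It is obtained by clipping and rounding the approximations in $\cF_{t-1}$ to the entries of $P$. Let $\Lambda_0$ be the diagonal matrix of the absolute row sums of $P'-[P]$. Then
\[
P'+\Lambda_0\succeq[P],\qquad0\preceq\Lambda_0\preceq\kappa I,\qquad\tr\Lambda_0\le n/m,
\]
for an integer $\kappa\ge4/s$ independent of $\eta$ and an integer $m$ of order $1/\eta$.

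Consider the subproblem $(r,\kappa,m,P')$ of round $t$. By \eqref{eq_gap}, its objective at $\Lambda_0$ is at most $C\,C_\eta$. So the selected $H$ has at most $2\kappa(C\,C_\eta+1)$ eigenvalues below $1/(2\kappa)$. Take $t$ larger than this number, and put $H^\perp=((I-\Pi_{t-1})\otimes I_r)H$. Then $H^\perp$ has at most $t+r\dim\cF_{t-1}$ singular values below $1/(2\kappa)$. The distance from $[z]$ to the span of the selected singular vectors is therefore at most $2\kappa\|H^\perp[z]\|_n$.

By the coupling and \eqref{eq_white},
\[
H[z]=[(P-\cM)z]+(P'+\Lambda-[P])[z]+O(\eta)+o_{\mathbb P}(1).
\]
The first term is within $O(\eta)$ of $\cF_{t-1}^r$, by \eqref{eq_null} and the choice of programs. The matrix in the second term has fixed bandwidth, bounded entries and squared Frobenius norm $O(\eta n)$. Truncating $z$ at a level $A$ bounds this term by $C(A\sqrt\eta+\|z1_{|z|>A}\|)+o_{\mathbb P}(1)$. Let $\eta\to0$ and then $A\to\infty$. Since $\kappa$ is fixed, the components of $z$ are learnable.

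Let $\cO'$ be generated by $\cO$ and the shifts of $z$. By \eqref{eq_z}, $z=K((G+g)z-\Pi gz)$ is measurable with respect to $\cR(\cO')$. So $\cO'$ is admissible, and $\cO'=\cO$. This contradicts $z\ne0$ and $\Pi z=0$. Therefore $\spr(L_Q)\le1$, and Lemma~\ref{lem_stable}(ii) gives
\begin{equation}\label{eq_dom}
Q\succeq Q(\sigma+).
\end{equation}

\medskip\noindent\textbf{Step 6: Conclusion.}
For continuous $\varphi$, the function $\Pi\varphi(x_0)$ is learnable, and its mean squared distance from $\varphi(x_0)$ is $\|\varphi\|^2-\ip\varphi{Q_X\varphi}$. Together with \eqref{eq_dom} and $t_n\to\infty$, this proves (ii).

Similarly, $\E[f(x_0,y_0)\mid\cO_X\otimes\cO_Y]$ is a limit of finite sums of products of learnable functions. Its mean squared distance from $f$ is $\|f\|^2-\ip f{(Q_X\otimes Q_Y)f}\le R(\sigma+)$. Since $\Pi_XS\Pi_Y$ is the best block-constant approximation of $S$, and $\|S\|_F\le\|f\|_\infty$,
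\[
\limsup\E\|S-\Pi_XS\Pi_Y\|_F^2\le R(\sigma+).
\]
It remains to bound
\[
\widehat S-\Pi_XS\Pi_Y=\Pi_X\big((h^{-1}1_{\mathcal H}-1)\circ S\big)\Pi_Y+h^{-1}\Pi_X(1_{\mathcal H}\circ Z)\Pi_Y .
\]
The first term has rank at most $\log n$. The matrix Bernstein inequality bounds its expected squared operator norm by $C\log^2n/(nh)$.

For the second term, condition on the positions, $\mathcal H$ and $S^\circ$, which fixes the projections. The entries of $\mathcal A$ and $\mathcal B$ decay exponentially away from the diagonal, because they are inverses of well-conditioned banded matrices \cite{DMS}. Held-out and retained noise entries thus have covariance $O(e^{-c\log^2n})$. The covariance of $Z$ lies between $(c/n)I$ and $(C/n)I$. Hence the conditional mean of the held-out noise has expected squared norm $O(n^{-10})$, and its conditional covariance is at most $(C/n)I$. The projection has dimension at most $\log^2n$, so the second term has expected squared norm $O(\log^2n/(nh^2))$. Both terms vanish, which proves (i). \qed

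\subsection{Proof of Theorem~\ref{thm_lower}}
For a single variable with law $\mu_0$, observed through a channel with kernel $k$, let $\ip\varphi{\Psi_{\mu_0}(k)\varphi}$ be the second moment of the posterior mean of $\varphi$. Let $\mathcal C$ be the set of signed measures of total variation at most $3$. We identify a point with its Dirac mass, and extend kernels linearly in each argument.

\begin{lemma}\label{lem_vertex}
Let $\mu_0$ be a probability measure on a compact metric space, $k$ a continuous positive semidefinite kernel with $|k|\le B$, and $\eta>0$. For every Hilbert-valued $\varphi\in L^2(\mu_0)$ there are Hilbert-valued measures $m_\xi$ on $\mathcal C$, of total variation at most $C(B,\eta)\|\varphi\|$, such that $\int m_\xi\,\mu_0(d\xi)=\varphi\mu_0$ and
\begin{equation}\label{eq_vertex}
\int\mu_0(d\xi)\iint e^{k(c-\xi,\,c'-\xi)}\ip{m_\xi(dc)}{m_\xi(dc')}\le\ip\varphi{(\Psi_{\mu_0}(k)\otimes I)\varphi}+\eta\|\varphi\|^2 .
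\end{equation}
\end{lemma}
\begin{proof}
Let $V$ be a centered Gaussian process with covariance $k$, and put $\cE_c=e^{V(c)-k(c,c)/2}$. Let $N=\int\cE_\xi\,d\mu_0$ and $N_\varphi=\int\varphi(\xi)\cE_\xi\,d\mu_0$. The posterior mean is $N_\varphi/N$. All moments of $\cE_c^{\pm1}$ and $N^{\pm1}$ are bounded in terms of $B$.

We first approximate $1/N$ in $L^4$ by $\varrho=\int\cE_c\,\lambda(dc)$. Here $\lambda$ is supported on measures of total variation at most one, and its own total variation depends only on $B$ and the accuracy. Sample $\xi_1,\dots,\xi_l$ from $\mu_0$, and let $z_i=\log\cE_{\xi_i}$. Then $l/\sum_ie^{z_i}$ is within $O_B(l^{-1/2})$ of $1/N$ in $L^4$, and is at most $e^{|z|_\infty}$. The functions $e^{t\cdot z-2|z|_\infty}$ with $|t|_1\le1$ span a dense subspace of $C_0(\R^l)$. Indeed, an annihilating measure, multiplied by $e^{-2|z|_\infty}$, has a Laplace transform vanishing near zero. So $l/\sum_ie^{z_i}$ is approximated, within any multiple of $e^{2|z|_\infty}$, by a finite combination of the functions $e^{t\cdot z}$. Each of these is a bounded multiple of $\cE_{\sum t_i\xi_i}$. Averaging over the sample gives $\varrho$.

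A product $\cE_\xi\cE_{\xi'}\cE_c$ is a bounded multiple of $\cE_{\xi+\xi'+c}$. Hence $\cE_\xi N_\varphi\varrho=\int\cE_c\,m'_\xi(dc)$ for a measure $m'_\xi$ on $\mathcal C$ of total variation at most $C\|\varphi\|$. Define
\[
m_\xi=m'_\xi+\varphi\mu_0-\int m'_{\xi'}\,\mu_0(d\xi').
\]
This family has the required average, and
\begin{equation}\label{eq_ratio}
\frac1{\cE_\xi}\int\cE_c\,m_\xi(dc)=\frac{N_\varphi}N+N_\varphi(1-N\varrho)\Big(\frac1{\cE_\xi}-\frac1N\Big).
\end{equation}
We have $\E[\cE_c\cE_{c'}/\cE_\xi]=e^{k(c-\xi,c'-\xi)}$. So the left side of \eqref{eq_vertex} is the second moment of \eqref{eq_ratio} when $\xi\sim\mu_0$ and the law of $V$ is tilted by $\cE_\xi$. The first term has second moment $\ip\varphi{(\Psi_{\mu_0}(k)\otimes I)\varphi}$. By H\"older's inequality, the second has $L^2$ norm at most $C_B\|\varphi\|\,\|1/N-\varrho\|_4$, which can be made as small as needed.
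\end{proof}

\begin{proposition}\label{prop_lower}
For $B\ge1$ and $0<\eps<1$ there is $\delta>0$ with the following property. Consider a multigraph without loops, with at most $Bn$ vertices and at most $B$ edges between any two of them. The vertices carry independent variables $\xi_v\sim\mu_v$ in compact metric spaces. On each edge $e=\{v,w\}$ we observe $\theta_e=n^{-1/2}h_e(\xi_v,\xi_w)$ plus an independent standard Gaussian, where $h_e$ is continuous and $|h_e|\le B$. Given self-adjoint operators $Q_v$ on $L^2(\mu_v)$, put
\[
k_v(\xi,\xi')=\frac1n\sum_{e=\{v,w\}}\ip{h_e(\xi,\cdot)}{Q_wh_e(\xi',\cdot)}.
\]
Suppose that there are continuous positive semidefinite kernels $k_v'$ with $|k_v-k_v'|\le\delta$ and
\[
\Psi_{\mu_v}(k'_v)+\eps I\preceq Q_v\preceq2I .
\]
Then for every vertex set $J$, every $\varphi\in L^2(\bigotimes_{v\in J}\mu_v)$ and every polynomial $U$ of the observations with $|J|+\deg U\le\delta n$,
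\[
\big(\E[\varphi(\xi_J)U]\big)^2\le\ip\varphi{Q_J\varphi}\,\E U^2,\qquad Q_J=\bigotimes_{v\in J}Q_v .
\]
\end{proposition}
\begin{proof}
Fix a small $\tau>0$. For a vertex set $A$, give an edge the weight $w_A(e)=1$, $\tau$ or $0$ according as it has zero, one or two endpoints in $A$. For a polynomial $F$ in the edge variables, define
\[
\mathcal N_A(F)=\E\Big[\sum_\alpha\frac{w_A^\alpha}{\alpha!}\big(\partial^\alpha F(\theta)\big)^2\,\Big|\,\xi_A\Big].
\]
If $F(\theta)$ is the expectation of $U$ over the noise, the Hermite expansion gives $\mathcal N_\emptyset(F)=\E U^2$. It therefore suffices to prove that
\begin{equation}\label{eq_induct}
\big(\E[\varphi(\xi_J)F(\theta)\mid\xi_A]\big)^2\le\ip\varphi{Q_J\varphi}\,\mathcal N_A(F)
\end{equation}
for every value of $\xi_A$, whenever $A\cap J=\emptyset$ and $|A|+|J|+\deg F\le\delta n$. We use induction on $|J|+\deg F$. For $J=\emptyset$, \eqref{eq_induct} follows from Jensen's inequality.

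Choose $v\in J$, and put $J'=J\setminus\{v\}$ and $A'=A\cup\{v\}$. Below, $\alpha$ ranges over multi-indices on the edges at $v$. For $e=\{v,w\}$, the difference $\iota_e=w_A(e)-w_{A'}(e)$ equals $\tau$ if $w\in A$ and $1-\tau$ otherwise. The binomial theorem gives
\begin{equation}\label{eq_binom}
\mathcal N_A(F)=\E_{\xi_v}\sum_\alpha\frac{\iota^\alpha}{\alpha!}\,\mathcal N_{A'}(\partial^\alpha F).
\end{equation}

Regard $\varphi$ as a function of $\xi_v$ with values in $L^2(\bigotimes_{w\in J'}\mu_w)$, equipped with the inner product $\ip\cdot{Q_{J'}\cdot}$. Apply Lemma~\ref{lem_vertex} with $k=k'_v$ and $\eta=\eps/2$. Extend $h_e$ linearly to $c\in\mathcal C$ in its first argument. Since the $m_\xi$ average to $\varphi\mu_v$, we may replace $\xi_v$ by $c$ in $F(\theta)$ and integrate against $m_\xi(dc)\mu_v(d\xi)$. Now expand $F$ by Taylor's formula around $c=\xi$. With $\Delta_e=h_e(c-\xi,\xi_w)$, we get the exact identity
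\[
\E[\varphi F\mid\xi_A]=\int\mu_v(d\xi)\sum_\alpha\frac1{\alpha!}\E\big[\varphi_{\xi,\alpha}\,\partial^\alpha F\mid\xi_A,\ \xi_v=\xi\big],\qquad
\varphi_{\xi,\alpha}=\int\frac{\Delta^\alpha}{n^{|\alpha|/2}}\,m_\xi(dc).
\]
The function $\varphi_{\xi,\alpha}$ depends on the vertex set $J_\alpha$ consisting of $J'$ and the endpoints outside $A'$ of the edges in $\alpha$. If $\partial^\alpha F\ne0$, then $|J_\alpha|+\deg\partial^\alpha F\le|J|+\deg F-1$. So the induction hypothesis applies with $A'$. The Cauchy--Schwarz inequality and \eqref{eq_binom} give $(\E[\varphi F\mid\xi_A])^2\le\Theta\,\mathcal N_A(F)$, where
\[
\Theta=\int\mu_v(d\xi)\sum_\alpha\frac{\ip{\varphi_{\xi,\alpha}}{Q_{J_\alpha}\varphi_{\xi,\alpha}}}{\alpha!\,\iota^\alpha}
\]
and the sum is extended to all $\alpha$.

Write $\Theta$ as a double integral over $c,c'$, and let $\Delta'$ correspond to $c'$. The sum over $\alpha$ factorizes over the vertices $w\ne v$:
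\begin{itemize}
\item A vertex $w\in A$ contributes the scalar $\exp(\sum_{e=\{v,w\}}\Delta_e\Delta'_e/(\tau n))$.
\item A vertex $w\in J'$ contributes the operator $\sum_\alpha\Delta^\alpha Q_w\Delta'^\alpha/(\alpha!((1-\tau)n)^{|\alpha|})$, summed over multi-indices on the edges from $v$ to $w$. This equals $Q_w+O_B(1/n)$.
\item Every other vertex contributes the scalar $1+\sum_{e=\{v,w\}}\ip{\Delta_e}{Q_w\Delta'_e}/((1-\tau)n)+O_B(n^{-2})$.
\end{itemize}
We have $1\le|A|+|J|\le\delta n$ and $Q_w\succeq\eps I$. Provided that $\delta\le\min(\tau,\eps)$, the product is therefore
\[
Q_{J'}^{1/2}\Big(e^{k'_v(c-\xi,\,c'-\xi)}I+O_B(\tau+\delta/\tau+\delta/\eps)\Big)Q_{J'}^{1/2}.
\]
The total variation bound in Lemma~\ref{lem_vertex} depends only on $B$ and $\eps$. Choose $\tau$ and then $\delta$ so small that the error contributes at most $\frac\eps2\ip\varphi{(I\otimes Q_{J'})\varphi}$. Then \eqref{eq_vertex} gives
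\[
\Theta\le\ip\varphi{((\Psi_{\mu_v}(k'_v)+\eps I)\otimes Q_{J'})\varphi}\le\ip\varphi{Q_J\varphi}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm_lower}]
Let $Q=Q^{2\eps}$, so that $Q=\Psi(Q)+2\eps I$. Cut the rows and the columns into consecutive blocks of length $\ell>q$. Reveal all values $a(x_i)$ and $b(y_j)$, the last $q$ positions of every block, and all positions of the first and last block on each side. Condition on this information.

Take the blocks as vertices, and let $\xi_v$ consist of the unrevealed positions in block $v$. These variables are independent. Each $\xb_i$ or $\yb_j$ involves unrevealed positions from its own block only. The entries of $\sqrt n\,\sigma^{-1}\Phi_X\widetilde S\Phi_Y^\top$ are thus edge observations as in Proposition~\ref{prop_lower}, with $B$ depending on $\ell$. For $i,j>q$ we have $h_{ij}=\sqrt{\beta n/p}\;g(\xb_i,\yb_j)$. The whitening is invertible and preserves degrees.

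For an interior row block, set
\[
Q_v=\Psi_{\mu_v}\Big(\sum_{i\in v}k_X^Q(\xb_i,\xb_i')\Big)+\eps I,
\]
and likewise for the columns. For an end block, $\mu_v$ is a point mass, and we set $Q_v=1+\eps$. Define $Q^{[\ell]}$ by averaging over the revealed information in an interior block:
\[
\ip\varphi{Q_X^{[\ell]}\varphi}=\frac1\ell\sum_{i\in v}\E\ip{\varphi(\xb_i)}{Q_v\varphi(\xb_i)}.
\]
The posterior defining $Q_v$ is that of the row experiment, further conditioned on the last $q$ positions of each block. By Lemma~\ref{lem_mix}, this conditioning increases the second moment of the posterior mean by at most $Ce^{-cm}\|\varphi\|^2$ at distance $m$ from the ends of the block. Hence, for a large fixed $\ell$,
\[
Q^{[\ell]}\preceq\Psi(Q)+(\eps+C/\ell)I\preceq Q .
\]

For interior row blocks, take $k_v'=\sum_{i\in v}k_X^{Q^{[\ell]}}(\xb_i,\xb_i')$, and likewise for the columns. For end blocks, take $k'_v=k_v$. Monotonicity gives $\Psi_{\mu_v}(k'_v)+\eps I\preceq Q_v$. The revealed data attached to successive interior blocks form a stationary $1$-dependent sequence. The law of large numbers and the uniform continuity of $g$ therefore give $\sup_v\|k_v-k'_v\|_\infty\to0$ in probability.

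So Proposition~\ref{prop_lower} applies with high probability. Use it with $\varphi=f(x_i,y_j)$, where $J$ consists of the two blocks containing $i$ and $j$. Every polynomial of degree at most $\delta n-2$ then has conditional mean squared error at least $\|\varphi\|^2-\ip\varphi{Q_J\varphi}$. Average over $i,j$ and over the revealed information, whose row and column parts are independent. This yields
\[
\E\|U-S\|_F^2\ge\|f\|^2-\ip f{(Q_X^{[\ell]}\otimes Q_Y^{[\ell]})f}-o(1)\ge\|f\|^2-\ip f{(Q_X^{2\eps}\otimes Q_Y^{2\eps})f}-o(1).
\]
For small $\eps$, the right side exceeds $R(\sigma)-\eta$ for all large $n$. Halving $\delta$ completes the proof.
\end{proof}

\subsection{Proofs of the Corollaries}

\begin{proof}[Proof of Corollary~\ref{cor_white}]
(i) Let $Q$ be the pair of projections onto the constants. Its kernels vanish, so $\Psi(Q)=Q$. Regarding $g$ as an operator from $L^2(\nu)$ to $L^2(\mu)$, we have $L_Q(E)=(gE_Yg^*,\beta g^*E_Xg)$. Its spectral radius is $d_1^2/\gamma^2<1$. By Lemma~\ref{lem_stable}(ii), $Q(\sigma)\preceq Q$, and hence $R(\sigma)=\|f\|^2$.

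(ii) Let $k$ range over the finitely many indices with $d_k>\gamma$. Suppose that $Q_Y\succeq\sum_kt_k\,v_k\otimes v_k$. Then the row experiment is at least as informative as observing each $u_k(x)$ in independent Gaussian noise with signal-to-noise ratio $t_kd_k^2/(\beta\sigma^2)$. These observations are orthogonal in $L^2$. Projecting onto their linear span gives
\[
\Psi(Q)_X\succeq\sum_ks_k\,u_k\otimes u_k,\qquad s_k=\frac{t_kd_k^2}{\beta\sigma^2+t_kd_k^2}.
\]
The corresponding column update is $t_k=s_kd_k^2/(\sigma^2+s_kd_k^2)$. Starting from $t_k=\eps$, this recursion converges to $(c_k,c'_k)$. Hence $Q_X^\eps\succeq\sum c_k\,u_k\otimes u_k$ and $Q_Y^\eps\succeq\sum c'_k\,v_k\otimes v_k$ for every $\eps>0$, and
\[
\|f\|^2-R(\sigma)\ge\sum_kd_k^2c_k'\ip{u_k}{Q_X(\sigma)u_k}.
\]
Each inner product is at least the second moment of the posterior mean of $u_k$ in the scalar channel with ratio $c_k'd_k^2/(\beta\sigma^2)$. This second moment strictly exceeds $c_k$: the posterior mean is bounded, whereas the best linear estimator is unbounded. These scalar lower bounds are continuous in $\sigma$, so the strict inequality persists for $R(\sigma+)$.

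(iii) The same comparison applies at a slightly larger $\sigma'$. If $Q_X(\sigma')\varphi=0$, then $\varphi$ has zero posterior mean given a nondegenerate Gaussian observation of $(u_k(x))_{d_k>\gamma}$. Gaussian convolution is injective on finite signed measures, so the image of $\varphi\mu$ under $(u_k)_{d_k>\gamma}$ vanishes. This map is a continuous injection of a compact space, and hence $\varphi=0$. Finally, $Q_X(\sigma+)\succeq Q_X(\sigma')$.

(iv) The iterates of state evolution commute with the sign flips, so they split into even and odd parts. The row kernel is the kernel of $f_0$ for the even part, plus
\[
\frac{d^2}{\beta\sigma^2}\ip{\varsigma'w'}{Q_Y\varsigma'w'}\;(\varsigma w)\otimes(\varsigma w).
\]
Let $Q^{0,\eps}$ be the pair $Q^\eps$ of $f_0$, extended by zero on odd functions. The linearization at $Q^{0,\eps}$ preserves the operators supported on odd functions. By \eqref{eq_L}, its restriction to them has squared spectral radius
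\[
\frac{d^4}{\gamma^4}\ip{w^2}{\Psi(Q^{0,\eps})_Xw^2}\ip{w'^2}{\Psi(Q^{0,\eps})_Yw'^2},
\]
which tends to $d^4\chi/\gamma^4$ as $\eps\to0$.

Suppose that this limit is less than one, and fix a small $\eps$. Let $E$ be the sum of the iterates of the linearization applied to the projection onto odd functions. By Lemma~\ref{lem_stable}(i), $\Psi(Q^{0,\eps}+sE)\preceq Q^{0,\eps}+sE-\frac s2I$ for small $s$. Hence $Q(\sigma)\preceq Q^{0,\eps}$, which vanishes on odd functions.

Suppose that the limit exceeds one. Put $s_\eps=\ip{\varsigma w}{Q_X^\eps\varsigma w}>0$ and $t_\eps=\ip{\varsigma'w'}{Q_Y^\eps\varsigma'w'}>0$. If $s_\eps\to0$, then $t_\eps\to0$ by the linear estimate used in (ii). By monotonicity, $Q^\eps\succeq Q^{0,\eps}$. Lemma~\ref{lem_weak} then gives
\[
s_\eps\ge\frac{d^2}{\beta\sigma^2}\big(\ip{w^2}{Q^0_Xw^2}-o(1)\big)t_\eps,\qquad
t_\eps\ge\frac{d^2}{\sigma^2}\big(\ip{w'^2}{Q^0_Yw'^2}-o(1)\big)s_\eps .
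\]
Their product contradicts $d^4\chi>\gamma^4$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor_minimax}]
The lower bound follows from Theorem~\ref{thm_lower}, applied to each fixed $f$. For the upper bound, choose nearly worst-case kernels $f_n$, and pass to a subsequence that realizes the upper limit and converges uniformly to some $f\in\mathcal K$. The signal matrices of $f_n$ and $f$ differ by $o(1)$ in Frobenius norm. The conclusions of Step 1 therefore hold with the matrix $\sM$ of $f$. Steps 2--5 use the input of the algorithm only through these conclusions, and the variance bounds of Step 6 are uniform over bounded kernels. Hence the limiting risk is at most the value $R(\sigma+)$ of $f$, which is at most $\overline R(\sigma+)$.
\end{proof}

\end{document}
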